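# A Cavity Proof of Microscopic Decoupling for Linear Vector Channels under Replica Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura and Tanaka argued by the replica method that a fixed number of inputs of a large linear vector channel, together with their posterior samples, behave as if sent over independent scalar Gaussian channels. This paper gives an elementary rigorous proof, with convergence in total variation. We assume replica symmetry (convergence of four overlaps to constants), regularity and growth conditions on the channel densities, and a tightness condition that is automatic for bounded alphabets. The detector may be mismatched, the matrix non-Gaussian, and the remaining inputs arbitrarily dependent. The equations that recover the overlaps from the scalar channel are proved for priors made of independent blocks. An example shows that these equations can fail for general priors, and that the original rule for choosing among their solutions is false as printed. We do not prove a replacement for that rule.

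## I. Introduction

According to the decoupling principle, a large CDMA or MIMO channel with a random channel matrix acts like a bank of scalar Gaussian channels [1]–[3]. Nakamura and Tanaka [4] refined this description of averages over many inputs into a description of finitely many specified inputs. Their derivation uses a fourth-order correction to the central limit theorem, two saddle-point evaluations with their prefactors, and a non-rigorous continuation in the number of replicas.

Rigorous results of this kind rest on the cavity method, which removes rows and columns of the matrix [5], [6]. For Gaussian disorder, Wee and Tatikonda [7] deduce local independence from overlap concentration in the cavity system. In perceptron models they need concentration of auxiliary overlaps of bounded scores. The closest result is that of Sáenz and Sur [8], who treat canonical generalized linear models with Gaussian design and a strongly log-concave i.i.d. prior. They need not assume overlap concentration, and they relate the cavity method to Le Cam's theory. Mordecki, Rahman and Sáenz [9] develop this relation for the Sherrington–Kirkpatrick model.

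In this paper we prove the decoupled law of [4] from concentration of the ordinary overlaps, under the regularity and tightness conditions of Section II. The proof applies the central limit theorem twice, first to two rows and then to the columns of interest. Two-sided cavity arguments are due to [5], [6]. The changes of measure are Le Cam's [10], as in [8], [9], and replacing a posterior average by finitely many samples is a standard device, used also in [9]. The simplification is that a one-line inequality carries concentration from the full system to both cavity systems. No interpolation, convexity, quantitative projection theorem or saddle-point evaluation is needed.

## II. Linear Vector Channel

The input $x_0\in\mathbb R^K$ has law $P_0$. The matrix $H$ is independent of $x_0$ and has rows $h_\mu^T/\sqrt N$, $\mu=1,\dots,N$. Put $u_\mu(x)=h_\mu^Tx/\sqrt N$. Given $(H,x_0)$, the outputs $y_\mu$ are independent with densities $\rho_0(\cdot\,|u_\mu(x_0))$. The output alphabet is a Euclidean space or a countable discrete set, in which case $dy$ is counting measure.

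The detector postulates a prior $P$ and a channel $\rho$. Let $x_1,x_2,\dots$ be conditionally independent samples from its posterior
$$P(dx|y,H)\propto P(dx)\prod_{\mu=1}^N\rho(y_\mu|u_\mu(x)).$$
We write $\mathsf P$ and $\mathsf E$ for probability and expectation over all these variables. Limits are taken as $K,N\to\infty$ with $K/N\to\beta\in(0,\infty)$. We split $x=(x^L,w)$, where $x^L$ consists of the first $L$ elements. Primes denote derivatives in $u$, "tight" means bounded in probability, and $C$ denotes constants independent of $K$.

We assume the following.

- **(A1)** The $h_{\mu k}$ are i.i.d., with a fixed law of mean zero, variance one and finite moments of all orders.

- **(A2)** $P_0=P_0^L\otimes P_0^{\backslash L}$ and $P=P^L\otimes P^{\backslash L}$, where $L$, $P_0^L$ and $P^L$ are fixed.

- **(A3)** $\rho_0(y|u)=e^{\ell_0(y,u)}$ and $\rho(y|u)=\gamma(y)e^{-V(y,u)}$, with $\gamma>0$ and $V\ge1$. The functions $\ell_0,\ell_0',V,V',V''$ are continuous, $|V'|+|V''|\le CV$, and
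$$\int\big[V(y,v)^4+\ell_0'(y,v)^4\big]\rho_0(y|u)\,dy\le C(1+|u|+|v|)^C.$$

- **(A4)** $x_1^L$ and $K^{-1}\sum_k(x_{0k}^4+x_{1k}^4)$ are tight.

- **(RS)** There are constants $r_0,r,m,q$ such that, in probability,
$$K^{-1}\big(\|x_0\|^2,\ \|x_1\|^2,\ x_0^Tx_1,\ x_1^Tx_2\big)\to(r_0,r,m,q).$$

Condition (RS) is the probabilistic form of the replica-symmetric ansatz. It implies
$$0\le q\le r,\qquad m^2\le r_0q. \tag{1}$$
To see this, apply the Cauchy–Schwarz inequality to $x_1,x_2$, and to $x_0$ and $j^{-1}(x_1+\dots+x_j)$ with $j\to\infty$.

Condition (A3) uses the same number of derivatives as [4], but adds positivity, continuity and growth conditions. Some growth condition is necessary: Cauchy noise with a Gaussian detector makes the parameter $F$ below infinite. Additive Gaussian channels with arbitrary true and postulated variances satisfy (A3), as do logistic channels. So does $y=u^2+{}$standard Gaussian noise, with $V=1+|y|+(y-u^2)^2/2$. Since $|(\log V)'|\le C$,
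$$V(y,u+\tau)\le CV(y,u)\qquad(|\tau|\le1). \tag{2}$$

Condition (A4) always holds for bounded alphabets. It corresponds to two tacit assumptions of [4], that the limiting distribution exists and that the fourth-order overlaps are finite.

## III. Main Result

Let $Dt$ be the standard Gaussian measure. Define the following functions of $(y,t)$, reading $m/\sqrt q$ as $0$ if $q=0$:
$$\bar\rho_0=\int\rho_0\Big(y\,\Big|\,m\sqrt{\beta/q}\;t+\sqrt{\beta(r_0-m^2/q)}\;g\Big)Dg,\qquad 
\bar\rho=\int\rho\Big(y\,\Big|\sqrt{\beta q}\;t+\sqrt{\beta(r-q)}\;g\Big)Dg.$$
Define $\bar\rho_0',\bar\rho',\bar\rho''$ in the same way from $\rho_0',\rho',\rho''$, and put
$$G=\int\bar\rho_0\frac{\bar\rho''}{\bar\rho}\,Dt\,dy,\qquad 
E=\int\bar\rho_0'\frac{\bar\rho'}{\bar\rho}\,Dt\,dy,\qquad 
F=\int\bar\rho_0\Big(\frac{\bar\rho'}{\bar\rho}\Big)^2Dt\,dy. \tag{3}$$

The *decoupled system* for $(P_0^L,P^L)$ is as follows. Draw $b_0\sim P_0^L$ and then $\eta\sim\mathcal N(Eb_0,FI_L)$. Given these, draw $b_1,b_2,\dots$ independently from the law proportional to $e_\eta(b)P^L(db)$, where
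$$e_\eta(b)=\exp\Big[\eta^Tb+\frac{G-F}{2}\|b\|^2\Big].$$

**Theorem 1.** *Assume (A1)–(A4) and (RS).*

*(a) The integrals (3) are finite and the decoupled system is well defined. For every $n$, the law of $(x_0^L,x_1^L,\dots,x_n^L)$ converges in total variation to that of $(b_0,b_1,\dots,b_n)$.*

*(b) Suppose also that the remaining coordinates form blocks that are independent under both priors. Suppose each block has one of finitely many fixed types (a length and a pair of priors), and that there are $(\alpha_j+o(1))K$ blocks of type $j$, with $\alpha_j>0$. Then*
$$(r_0,r,m,q)=\sum_j\alpha_j\,\mathsf E_j\big(\|b_0\|^2,\ \|b_1\|^2,\ b_0^Tb_1,\ b_1^Tb_2\big), \tag{4}$$
*where $\mathsf E_j$ is expectation in the decoupled system of type $j$.*

The parametrization of [4] requires $E,F>0$. In that case put $z=\eta/E$. Given $b_0$, the $z_k$ are independent with laws $\mathcal N(b_{0k},F/E^2)$, and
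$$e_\eta(b)P^L(db)\propto\prod_{k=1}^Le^{-E(z_k-b_k)^2/2}\cdot e^{(G-F+E)\|b\|^2/2}P^L(db).$$
These are the two scalar channels and the modulated prior of [4]. Thus (a) with $n=1$ is formula (6) of its Claim 1, with the parameters (10)–(12). Part (b) gives its equations (13)–(15) and (18). We have corrected two misprints: $t$ belongs outside the square root in (10)–(12), and (13) should contain $\langle\|x\|^2\rangle$.

Claim 1 of [4] also prescribes the values of the overlaps for any prior: solve the fixed-point equations, and take the solution minimizing a function $\mathcal F$. This macroscopic prescription rests there on the assumed validity of the replica method. Whenever it gives the correct overlaps, part (a) yields the entire claim under our assumptions. It is not a consequence of (RS), however. The Appendix shows that the equations can fail for dependent priors and that minimization can choose the wrong solution.

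The word "minimizes" may be a slip, since the derivation in [4] maximizes. For matched detectors with i.i.d. priors, a rigorous variational characterization is given in [11] under the hypotheses stated there. We do not decide whether maximization is correct for mismatched i.i.d. priors.

## IV. Proof of the Theorem

### A. Elementary tools

We use Lindeberg's central limit theorem in the following form. Let the $h_i$ be as in (A1), and let the vectors $a_i$ be independent of them. If $\sum_i a_ia_i^T\to\Sigma$ and $\max_i\|a_i\|\to0$ in probability, then $\sum_ih_ia_i\Rightarrow\mathcal N(0,\Sigma)$. We also use the Marcinkiewicz–Zygmund bound $\mathsf E|\sum_ih_ia_i|^p\le C_p(\sum_ia_i^2)^{p/2}$ for deterministic scalars $a_i$ and $p\ge2$.

**Lemma 1 (transfer).** *Suppose $\mathsf P\ge D\,\mathsf P_*$ as measures, where $D\ge0$ and $1/D$ is tight under $\mathsf P_*$. Then convergence in probability and tightness pass from $\mathsf P$ to $\mathsf P_*$.*

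*Proof.* For every event $A$ and every $\delta>0$,
$$\mathsf P_*(A)\le\mathsf P_*(D<\delta)+\mathsf P(A)/\delta.\qquad\square \tag{5}$$

**Lemma 2 (sampling).** *For each $K\le\infty$, let $T,W_1,W_2,\dots$ be random vectors. Suppose the $W_a$ are conditionally i.i.d. given some $\sigma$-field, with conditional mean $\overline W$ and $\mathsf E\|W_1\|^2\le C$. If $(T,W_1,\dots,W_j)$ converges in law to its counterpart at $K=\infty$ for every $j$, then so does $(T,\overline W)$.*

*Proof.* Uniformly in $K\le\infty$, we have $\mathsf E\|j^{-1}\sum_{a\le j}W_a-\overline W\|^2\le C/j$. Test against a bounded Lipschitz function, let $K\to\infty$, and then let $j\to\infty$. $\square$

**Lemma 3 (pairs).** *Let $\theta_1,\dots,\theta_M$ be exchangeable, with $(\theta_1,\theta_2)\Rightarrow\lambda\otimes\lambda$ as $M\to\infty$. If $\phi$ is continuous and $M^{-1}\sum_i\phi(\theta_i)^2$ is tight, then $\phi\in L^2(\lambda)$ and $M^{-1}\sum_i\phi(\theta_i)\to\int\phi\,d\lambda$ in probability.*

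*Proof.* For bounded $\phi$, the first two moments of the average converge to $\int\phi\,d\lambda$ and its square. Applying this to $\min(\phi^2,R)$ and using tightness gives $\phi\in L^2(\lambda)$. Truncating $\phi$ at $\pm R$ changes its average by at most $R^{-1}$ times the average of $\phi^2$. Let $R\to\infty$. $\square$

### B. Removing two rows

Let $\xi_\mu$ be the first $L$ entries of $h_\mu$. For $x=(b,w)$ write
$$u_\mu(x)=v_\mu(w)+\Delta_\mu(b),\qquad\Delta_\mu(b)=\xi_\mu^Tb/\sqrt N.$$
By (A1), the event $\Omega=\{\max_\mu\|\xi_\mu\|\le N^{1/8}\}$ has probability tending to one. Let $V_\mu(w)$, $s_\mu(w)$ and $V_\mu''(w)$ be the values of $V$, $-V'$ and $V''$ at $(y_\mu,v_\mu(w))$. Put
$$s_{0\mu}=\ell_0'(y_\mu,v_\mu(w_0)),\qquad\theta_\mu=\big(y_\mu,v_\mu(w_0),v_\mu(w_1),v_\mu(w_2)\big).$$
We abbreviate $N^{-1}\sum_\mu f_\mu$ as $[f]$.

For independent standard Gaussians $t,g_0,g_1,\dots$, define
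$$U_0=m\sqrt{\beta/q}\;t+\sqrt{\beta(r_0-m^2/q)}\;g_0,\qquad U_a=\sqrt{\beta q}\;t+\sqrt{\beta(r-q)}\;g_a\quad(a\ge1),$$
and draw $Y\sim\rho_0(\cdot\,|U_0)$. Let $\lambda$ be the law of $(Y,U_0,U_1,U_2)$ after reweighting by
$$\rho(Y|U_1)\rho(Y|U_2)/\bar\rho(Y,t)^2. \tag{6}$$
This weight has conditional mean one given $(t,U_0,Y)$.

**Proposition 1.** *Under $\mathsf P$, $(\theta_1,\theta_2)\Rightarrow\lambda\otimes\lambda$, and $[V(w_1)^4+s_0^4]$ is tight.*

*Proof.* For this proof only, condition both priors on
$$\|x\|^2\le(1+r_0+r)K,\qquad\max_k|x_k|\le K^{1/3}.$$
By (RS) and (A4), this changes the law of $(H,y,x_0,x_1,x_2)$ by $o(1)$ in total variation.

Under $\mathsf P_*$, keep the law of $(H,y,x_0)$, but draw $x_1,x_2,\dots$ from the posterior based on rows $3,\dots,N$. Denote its average by $\langle\cdot\rangle$. Then $h_1,h_2$ are independent of all the $x_a$. With $\Phi(x)=\sum_{\mu=1,2}V(y_\mu,u_\mu(x))$, the density of $\mathsf P$ relative to $\mathsf P_*$, for two samples, is
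$$D=e^{-\Phi(x_1)-\Phi(x_2)}/\langle e^{-\Phi}\rangle^2.$$
The moment bound and (A3) give $\mathsf E_*\Phi(x_1)^4\le C$ and $\mathsf E s_{01}^4\le C$. Hence $1/D\le e^{\Phi(x_1)+\Phi(x_2)}$ is tight, and Lemma 1 shows that (RS) holds under $\mathsf P_*$.

By the central limit theorem, for every $j$ the vectors $(u_\mu(x_a))_{0\le a\le j}$, $\mu=1,2$, converge under $\mathsf P_*$ to two independent copies of $(U_a)_{0\le a\le j}$. The outputs $y_1,y_2$ converge jointly with them, since $u\mapsto\rho_0(\cdot\,|u)$ is continuous in $L^1$ by Scheffé's lemma. The differences $u_\mu(x_a)-v_\mu(w_a)$ have second moment at most $LK^{2/3}/N\to0$.

Apply Lemma 2 with $W_a=e^{-\Phi(x_a)}$ and $T=(\theta_1,\theta_2,W_1,W_2)$. It shows that $D$ converges, jointly with $(\theta_1,\theta_2)$, to the product of the two copies of (6). This product has mean one. For continuous $0\le\phi\le1$, Fatou's lemma applied to $D\phi$ and $D(1-\phi)$ therefore gives $\mathsf E\phi(\theta_1,\theta_2)\to\int\phi\,d(\lambda\otimes\lambda)$.

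Finally, $\Phi^4$ increases and $e^{-\Phi}$ decreases with $\Phi$, so they are negatively correlated under $\langle\cdot\rangle$. Thus
$$\mathsf E\Phi(x_1)^4=\mathsf E_*\frac{\langle\Phi^4e^{-\Phi}\rangle}{\langle e^{-\Phi}\rangle}\le\mathsf E_*\langle\Phi^4\rangle\le C.$$
On $\Omega$ we have $\max_\mu|\Delta_\mu(x_1^L)|=o(1)$, so (2) gives $V_\mu(w_1)\le CV(y_\mu,u_\mu(x_1))$. Symmetry of the rows now gives the tightness. $\square$

After the reweighting (6), $U_1$ and $U_2$ remain independent given $(t,U_0,Y)$. The conditional means of $\rho'/\rho=-V'$ and $\rho''/\rho=V'^2-V''$ at $(Y,U_1)$ are $\bar\rho'/\bar\rho$ and $\bar\rho''/\bar\rho$. Proposition 1 and Lemma 3 therefore show that the integrals (3) are finite and that, in $\mathsf P$-probability,
$$[s_0^2]\to J,\qquad[s(w_1)s(w_2)]\to F, \tag{7}$$
$$[s_0s(w_1)]\to E,\quad[s(w_1)^2]\to S,\quad[V''(w_1)]\to S-G,\quad[V(w_1)^2]\to C_V. \tag{8}$$
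Here $J$, $S$ and $C_V$ are the $\lambda$-means of $\ell_0'(Y,U_0)^2$, $V'(Y,U_1)^2$ and $V(Y,U_1)^2$.

We need one more average to control a Taylor remainder. Let $\omega_\delta(y,v)=\max_{|\tau|\le\delta}|V''(y,v+\tau)-V''(y,v)|$. For $\delta\le1$ it is continuous and at most $CV$, and it decreases to zero with $\delta$. Put $\omega_\mu(w)=\omega_{N^{-1/3}}(y_\mu,v_\mu(w))$. Lemma 3 for fixed $\delta$, followed by $\delta\downarrow0$, gives
$$[\omega(w_1)]\to0. \tag{9}$$

### C. Removing $L$ columns from the true channel

From now on, $\mathsf P_*$ denotes the law under which $H$ and $x_0$ are as before, but $y_\mu\sim\rho_0(\cdot\,|v_\mu(w_0))$. The columns $\xi=(\xi_\mu)$ are then independent of $\mathcal D=(w_0,y,\text{the other columns})$. Given $x_0^L=b$, the true law has density $\Lambda_0(b)=\exp\sum_\mu X_\mu$ relative to $\mathsf P_*$, where
$$X_\mu=\Delta_\mu(b)\int_0^1\ell_0'\big(y_\mu,v_\mu(w_0)+\tau\Delta_\mu(b)\big)\,d\tau.$$
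We verify the usual local asymptotic normality expansion: in $\mathsf P_*$-probability,
$$\log\Lambda_0(b)=b^T\zeta_0-\tfrac12J\|b\|^2+o(1),\qquad\zeta_0=N^{-1/2}\sum_\mu s_{0\mu}\xi_\mu. \tag{10}$$

Condition on $w_0$. By (RS) and (A4), it suffices to treat sequences with $\|w_0\|^2/K\to r_0$ and entries bounded by $K^{1/3}$. The rows are then i.i.d., and $(y_1,v_1(w_0))\Rightarrow(Y,U_0)$. Jensen's inequality, (A3) and the moment bound give
$$\mathsf E_*\big\{N^2X_1^4(1+e^{X_1})\big\}\le C,\qquad\mathsf E_*s_{01}^4\le C, \tag{11}$$
because the factor $e^{X_1}$ simply restores the true law of $y_1$. By continuity of $\ell_0'$, the difference $\sqrt NX_1-s_{01}\xi_1^Tb$ tends to zero in probability, and by (11) in $L^2$. Summing variances gives
$$\log\Lambda_0(b)=b^T\zeta_0+N\mathsf E_*X_1+o(1).$$
Since $\mathsf E_*e^{X_1}=1$,
$$-N\mathsf E_*X_1=\mathsf E_*N(e^{X_1}-1-X_1)\to\tfrac12J\|b\|^2.$$
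The passage to the limit holds because the integrand converges in law to $\frac12(\ell_0'(Y,U_0)\xi_1^Tb)^2$ and is uniformly integrable. Indeed, it is bounded on $\{NX_1^2\le M\}$, and the complement contributes at most $C/M$, by (11) and $0\le e^x-1-x\le x^2(1+e^x)$. This proves (10).

By (11), $\zeta_0$ is tight. Hence $1/\Lambda_0(x_0^L)$ is tight, and Lemma 1 applies to events concerning $(H,y,x_0)$.

### D. Removing $L$ columns from the posterior

Let $B$ be the set of $w$ for which $\max_\mu V_\mu(w)\le N^{1/3}$ and the five averages in (8) and (9), evaluated at $w$, are within $\epsilon_K$ of their limits. If $\epsilon_K\to0$ slowly enough, Section IV-B gives $\mathsf P(w_1\in B)\to1$. The set $B$ depends only on $\mathcal D$. The event $P^{\backslash L}(B)=0$ has probability $o(1)$ under $\mathsf P$, hence under $\mathsf P_*$, and we work on its complement.

Define a probability measure $\nu$, depending only on $\mathcal D$, and a likelihood ratio by
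$$\nu(dw)\propto1_B(w)P^{\backslash L}(dw)\prod_\mu\rho(y_\mu|v_\mu(w)),\qquad
\Lambda(b,w)=\prod_\mu\frac{\rho(y_\mu|v_\mu(w)+\Delta_\mu(b))}{\rho(y_\mu|v_\mu(w))}.$$
Now $\langle\cdot\rangle$ denotes the $\nu$-average. On $\{w\in B\}$, the full posterior equals
$$Z^{-1}\Lambda(b,w)\,P^L(db)\,\nu(dw) \tag{12}$$
for a number $Z\in(0,\infty)$ determined by $(\mathcal D,\xi)$.

*Expansion of $\Lambda$.* Fix $\mathcal D$, $w\in B$ and $\|b\|\le R$, so that only $\xi$ is random. On $\Omega$ and for large $N$, we have $|\Delta_\mu|\le N^{-1/3}$ and $V_\mu|\Delta_\mu|\le1$. The logarithm $\psi_\mu$ of the $\mu$th factor of $\Lambda$ then satisfies
$$\big|\psi_\mu-s_\mu\Delta_\mu+\tfrac12V_\mu''\Delta_\mu^2\big|\le\omega_\mu\Delta_\mu^2.$$
The sum $\sum\omega_\mu\Delta_\mu^2$ has mean at most $R^2\epsilon_K$. The sum $\sum V_\mu''\Delta_\mu^2$ has mean $\|b\|^2[V'']$ and variance at most $CR^4[V^2]/N$. Thus, in probability and uniformly in the fixed quantities,
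$$\log\Lambda(b,w)=b^T\zeta(w)+\tfrac12(G-S)\|b\|^2+o(1),\qquad\zeta(w)=N^{-1/2}\sum_\mu s_\mu(w)\xi_\mu. \tag{13}$$
Here $\mathsf E_\xi\|\zeta(w)\|^2=L[s(w)^2]\le C$.

On $\Omega$ we also have $|\psi_\mu|\le CV_\mu|\Delta_\mu|\le C$, so
$$e^{2\psi_\mu}\le1+2s_\mu\Delta_\mu+CV_\mu^2\Delta_\mu^2.$$
For large $C$ the right side is at least $(1+s_\mu\Delta_\mu)^2\ge0$ for every $\xi_\mu$. Multiplying over $\mu$ and using independence gives
$$\mathsf E_\xi\{1_\Omega\Lambda(b,w)^2\}\le\prod_\mu\big(1+CR^2V_\mu^2/N\big)\le e^{CR^2}. \tag{14}$$

*Transfer of (7).* Let $Z_R=\int_{\|b\|\le R}\langle\Lambda(b,\cdot)\rangle P^L(db)$. By (12), $Z_R/Z$ is the posterior probability of $\{\|x^L\|\le R,\ w\in B\}$. So (A4) and (5), with $D=\Lambda_0(x_0^L)$, give
$$\lim_{R\to\infty}\limsup_{K\to\infty}\mathsf P_*(Z_R/Z<1-\epsilon)=0\qquad(\epsilon>0). \tag{15}$$
Each $Z_R$ is tight under $\mathsf P_*$ by (14). Therefore $Z$ is tight.

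Extend $\mathsf P_*$ by drawing $x_a=(x_a^L,w_a)$, $a\ge1$, independently from $P^L\otimes\nu$. For two samples, (12) gives $\mathsf P\ge D\,\mathsf P_*$ with
$$D=\Lambda_0(x_0^L)\,\Lambda(x_1^L,w_1)\,\Lambda(x_2^L,w_2)/Z^2.$$
By (10), (13) and the tightness of $Z$, the variable $1/D$ is tight. Lemma 1 now shows that (7), and the tightness of $[s_0^4]$, hold under $\mathsf P_*$. The limits (8) hold by the definition of $B$.

### E. The scalar channels

Under $\mathsf P_*$, the coefficients $s_{0\mu}$ and $s_\mu(w_a)$ are independent of $\xi$, and their maxima are $o(\sqrt N)$ in probability. Their limiting Gram matrix is given by (7) and (8). As in (1), it follows that $0\le F\le S$ and $E^2\le JF$. The central limit theorem gives, for every $j$,
$$\big(\zeta_0,\zeta(w_1),\dots,\zeta(w_j)\big)\Rightarrow\big(\eta_0,\ \eta+\sqrt{S-F}\,g_1,\dots,\eta+\sqrt{S-F}\,g_j\big).$$
Here $(\eta_0,\eta)$ is centered Gaussian with covariance $\begin{pmatrix}J&E\\E&F\end{pmatrix}\otimes I_L$, and the $g_a\sim\mathcal N(0,I_L)$ are independent of it and of each other. Averaging over $g_a$ eliminates $S$:
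$$\mathsf E_g\exp\Big\{b^T(\eta+\sqrt{S-F}\,g)+\tfrac12(G-S)\|b\|^2\Big\}=e_\eta(b).$$

Fix points $b_0,\dots,b_n\in\mathbb R^L$. Apply Lemma 2 with $T=\Lambda_0(b_0)$ and
$$W_a=1_\Omega\Big(\Lambda(b_1,w_a),\dots,\Lambda(b_n,w_a),\ 1_{\{\|x_a^L\|\le R\}}\Lambda(x_a^L,w_a)\Big).$$
Its hypotheses follow from (10), (13) and (14), since the $x_a^L$ have a fixed law and are independent of everything else. We obtain the joint convergence
$$\Lambda_0(b_0)\Rightarrow e^{b_0^T\eta_0-J\|b_0\|^2/2},\qquad\langle\Lambda(b_a,\cdot)\rangle\Rightarrow e_\eta(b_a),\qquad Z_R\Rightarrow\int_{\|b\|\le R}e_\eta\,dP^L.$$
Since $Z_R\le Z$ and $Z$ is tight, $I(\eta)=\int e_\eta\,dP^L$ is finite almost surely. By (15), the last convergence may be replaced by $Z\Rightarrow I(\eta)$.

Let $p_K$ be the density of $(x_0^L,\dots,x_n^L)$ under $\mathsf P$, relative to $P_0^L\otimes(P^L)^{\otimes n}$. By (12),
$$p_K(b_0,\dots,b_n)\ge\mathsf E_*\Big\{\Lambda_0(b_0)\prod_{a=1}^n\frac{\langle\Lambda(b_a,\cdot)\rangle}{Z}\Big\}.$$
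Fatou's lemma gives
$$\liminf_{K\to\infty}p_K\ge p:=\mathsf E\Big\{e^{b_0^T\eta_0-J\|b_0\|^2/2}\prod_{a=1}^n\frac{e_\eta(b_a)}{I(\eta)}\Big\}.$$
The exponential factor changes the law of $\eta$ to $\mathcal N(Eb_0,FI_L)$, and $I(\eta)$ remains finite almost surely. Thus the decoupled system is well defined and $p$ is its density. Both $p_K$ and $p$ integrate to one, so dominated convergence gives
$$\int|p_K-p|=2\int(p-p_K)_+\to0.$$
This proves (a).

### F. Fixed-point equations

Fix a type $j$, with $M$ blocks. The restrictions of $(x_0,x_1,x_2)$ to these blocks are exchangeable. The probability that a given block of $x_1$ has norm above $R$ is therefore at most $\mathsf E\min\{1,\|x_1\|^2/(MR^2)\}$, so each block is tight by (RS).

Apply (a), with $n=2$, to the union of two such blocks. Since $e_\eta$ and the priors factorize, the limit consists of two independent decoupled systems. By (A4), Lemma 3 applies to $\|b_0\|^2$, $\|b_1\|^2$, $b_0^Tb_1$ and $b_1^Tb_2$. The first $L$ coordinates contribute $o(1)$ to the overlaps. Summing over types and comparing with (RS) gives (4). $\blacksquare$

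## V. Conclusion

Under (A1)–(A4), convergence of the four macroscopic overlaps implies the microscopic decoupled law of [4]. Removing two rows identifies $G$, $E$ and $F$ as empirical averages of derivatives of the log-likelihoods. Removing $L$ columns turns these averages into the parameters of the scalar Gaussian channels. For priors made of independent blocks, the overlaps also satisfy the remaining fixed-point equations. Which solution occurs is a separate, macroscopic question that this argument does not answer.

## Appendix: Failure of the Macroscopic Prescription

This example is not used in the proof. It satisfies the model assumptions listed in Section II of [4], and has a strongly dependent postulated prior.

Take $N=K$, $L=1$, Gaussian $H$, $x_0=\mathbf 1=(1,\dots,1)$ and $\rho_0(\cdot\,|u)=\mathcal N(u,1)$. Let $\rho(y|u)\propto e^{-f(y-u)}$, where $f(\tau)=\tau^2+\kappa\cos\tau$ and $\kappa=\pm1$. Let $P^L$ be uniform on $\{\pm1\}$, and for $c>0$ let
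$$P^{\backslash L}=e^{-cK}\delta_{\mathbf 1}+(1-e^{-cK})\delta_{2\cdot\mathbf 1}.$$
Conditions (A1)–(A4) hold, with $V=2+f$.

When $r=q$, put $\chi=r_0-2m+q$ and $\tau\sim\mathcal N(0,1+\chi)$. Gaussian integration by parts in (3) gives
$$E=E_\chi:=\mathsf Ef''(\tau)=2-\kappa e^{-(1+\chi)/2},\qquad F=F_\chi:=\mathsf Ef'(\tau)^2,\qquad G=F-E.$$
The atoms $\mathbf 1$ and $2\cdot\mathbf 1$ correspond to $\chi=0$ and $\chi=1$. Put $\bar E=\int_0^1E_\chi\,d\chi$. Take $2c$ strictly between $E_0$ and $E_1$, and different from $\bar E$ and $E_{1/2}$.

*The actual posterior.* We have $\partial_\chi\mathsf Ef(\tau)=E_\chi/2$. By the law of large numbers, the posterior log-odds of $2\cdot\mathbf 1$ against $\mathbf 1$ are $K(c-\bar E/2)+o(K)$. So (RS) holds, with $\chi=0$ if $2c<\bar E$ and $\chi=1$ if $2c>\bar E$.

*The fixed-point equations.* Consider any solution of the equations of [4], where $F>0$. In the $K$-dimensional decoupled system the log-odds are Gaussian with variance $(K-1)F$. Its posterior therefore concentrates on one atom, which forces $r=q$. The mean of the log-odds is then $K(c-E/2)+O(1)$. The case $E=2c$ would select each atom with probability tending to $1/2$ and give $\chi=1/2$, which we have excluded. Hence $\chi=0$ is a solution exactly when $2c<E_0$, $\chi=1$ is a solution exactly when $2c>E_1$, and there are no others.

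If $\kappa=1$, then $E_0<2c<E_1$. The equations have no solution, although (RS) holds.

If $\kappa=-1$, then $E_1<2c<E_0$ and both solutions exist. They predict different laws for $x_1^L$. Indeed, $E_0>E_1>0$ and $F_0<F_1$, while the predicted mean $\int\tanh(E+\sqrt F\,t)\,Dt$ increases in $E$ and, for $E>0$, decreases in $F$.

The function $\mathcal F$ of [4, Eq. (22)] depends on $c$ only through the prior weight of the dominant atom. It equals a constant minus $c$ at the solution $\chi=0$, and a constant at $\chi=1$. As $c$ increases, its minimizer can therefore switch only from $\chi=1$ to $\chi=0$. The actual posterior switches in the opposite direction at $2c=\bar E$. Minimization thus selects the wrong law for some $c$.
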